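# Combinatorial Allocation Bandits with Churn: Optimal Satisfaction Functions and Exact Competitive Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching platforms lose revenue when under-served participants leave. Combinatorial Allocation Bandits (CAB) address this indirectly, by maximizing a concave satisfaction function in a model where nobody leaves. We let arms leave: an arm with $s$ expected matches in a round quits permanently with probability $h(s)$. We compare the number of lost arms with that of the best dynamic policy that knows all future contexts. Maximizing the retention probability in each round can lose $\Omega(T)$ arms where $O(1)$ losses suffice. We show that the platform should instead maximize $r_h(s)=\int_1^s h(u)u^{-1}du$. For divisible users, the competitive ratio of this rule is exactly the Pigou bound from selfish routing, evaluated at the expected lifetime $1/h$. It is at most $4/3$ when the lifetime is concave, and at most $1+1/\delta$ for every continuous nonincreasing $h$ when the learner has $1+\delta$ times the traffic. No satisfaction function does better. For convex $h$ and adaptive contexts, no online policy does. We then give a polynomial-time algorithm for indivisible users that learns both the match model and $h$. For regular $h$ and small users it approaches the same ratio, with an additive loss polylogarithmic in $T$.

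## 1 Introduction

A job platform that charges companies a fee needs those companies to stay. Shibukawa et al. (2026) introduced CAB with this in mind. In each round, $N$ users are assigned to $K$ arms, and an arm with $s$ expected matches contributes $r(s)$ for a concave function $r$ chosen by the platform. Their algorithm has $(1-1/e)$-approximate regret $\tilde O(d\sqrt{NT}+dN)$ against the allocation that maximizes this sum in each round.

Churn motivates CAB but does not occur in it. This leaves two questions. Does maximizing satisfaction round by round keep arms on the platform? If so, which $r$ should be used?

There is reason to doubt that any $r$ works. Departures are irreversible, so the optimal policy solves a dynamic program over subsets of arms. It may abandon an expensive arm at once, to save others or because it knows that no suitable users will arrive later. A per-round rule does not look ahead, and a learner also loses arms while it estimates the model.

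The obvious candidate for $r$ is the probability of staying, which is the principle behind the greedy method of Kishimoto et al. (2026). In our model this choice can be arbitrarily bad. We identify a different function and show that it is optimal.

### 1.1 Our contributions

We add permanent departures to CAB (Section 3). The *hazard* $h$ is any nonincreasing function, and the contexts are adversarial. The learner is compared with any dynamic policy that has a $1/\nu$ fraction of its traffic, where $\nu=1$ means equal traffic. Define

$$
\gamma(h)=\sup_{0<s\le s^*,\ h(s)>0}\ \frac{s}{s^*}\Big(1-\frac{h(s^*)}{h(s)}\Big),
\qquad
\rho_\nu(h)=\frac{\nu}{\nu-\gamma(h)},
\tag{1}
$$

with $\rho_\nu(h)=\infty$ if $\nu\le\gamma(h)$.

First, for a known model and divisible users, maximizing $\sum_a r_h(s_a)$ in each round loses at most $\rho_\nu(h)$ times as many arms as the comparator, at every horizon (Theorem 1). For example, suppose $1/h$ is concave and the clairvoyant optimum retains 85% of the arms in expectation. Then this rule retains at least 80%. In contrast, the capped function $\min\{s,\beta\}$ from the CAB experiments has an unbounded ratio for every $\nu$, even when it describes retention exactly (Proposition 2).

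Second, we prove matching lower bounds (Theorem 3). For every continuous $h$, no policy that treats identical arms equally beats $\rho_\nu(h)$. No online policy at all beats it if $h$ is convex and contexts are adaptive, or if $h$ eventually vanishes and contexts are oblivious.

Third, we give a polynomial-time algorithm, CAB-HPF, that assigns whole users and knows neither the match parameter nor $h$ (Theorem 4). For regular hazards, its ratio tends to $\rho_\nu(h)$ as single users become small. A variant handles thresholds and other irregular hazards at the cost of a factor of about four. The additive loss is polylogarithmic in $N$ and $T$, and no submodular welfare oracle is needed.

To our knowledge, these are the first guarantees against the optimal dynamic retention policy under adversarial contexts. Appendix B discusses related work.

### 1.2 Technical challenges

After the first departure, the learner and the comparator serve different sets of arms. The learner may keep spending users on arms that the comparator has given up, while other arms leave. Per-round optimality does not limit this damage.

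The function $r_h$ limits it. Its maximizer is a market equilibrium in which each arm's budget equals its current hazard. An arm leaves only once, so its expected lifetime budget is at most one, which is what the comparator paid to give it up. Coupling the two departure processes makes this accounting tight. The remaining step is a scalar inequality from the theory of selfish routing.

Learning $h$ raises another difficulty. Optimizing retention directly depends on the slope of $h$, while the only observations of $h$ are the departures we want to avoid. Our first-order condition uses only the value of $h$ at the load actually chosen. We can therefore estimate $h$ from the departures that occur, without exploring for it.

## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, $(z)_+=\max\{z,0\}$ and $\|\phi\|_V=\sqrt{\phi^\top V\phi}$. Logarithms are natural.

### 2.1 Generalized linear models

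Feedback for a feature vector $\phi\in\mathbb R^d$ has mean $\mu(\phi^\top\theta^*)$ and $\sigma$-sub-Gaussian noise. The link $\mu=\dot m$ is known and $\theta^*$ is unknown.

**Assumption 1.** We have $\|\phi\|_2\le1$ and $\|\theta^*\|_2\le D$. For known $\kappa\in(0,1]$ and $L_\mu$, we have $\kappa\le\dot\mu\le L_\mu$ on $[-D,D]$ and $\mu(-D)\ge\kappa$.

This follows from the assumptions of Shibukawa et al. (2026), which give $\mu\ge0$ and $\dot\mu\ge\kappa$ on $[-D-1,D+1]$. Let $w$ be a known upper bound on the means, for example $\mu(D)$. All means then lie in $[\kappa,w]$.

### 2.2 The Pigou bound

Let $\ell=1/h$ be the expected lifetime of an arm kept at a constant load. For positive $h$,

$$
\rho_1(h)=\sup_{0<s\le s^*}\frac{s^*\ell(s^*)}{s\,\ell(s)+(s^*-s)\,\ell(s^*)} .
$$

This is the Pigou bound, which governs the price of anarchy of routing with latency function $\ell$ (Roughgarden, 2003; Correa et al., 2004).

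| Condition on $h$ | Bound on $\gamma(h)$ | Ratio |
|---|---|---|
| none | $1$ | $\rho_{1+\delta}\le1+1/\delta$ |
| $s^ph(s)$ nondecreasing | $p(p+1)^{-1-1/p}$ | $\rho_1=O(p/\log p)$ as $p\to\infty$ |
| $1/h$ concave | $1/4$ | $\rho_1\le4/3$ |

For the second row, put $z=s/s^*$, use $h(s^*)/h(s)\ge z^p$, and maximize $z(1-z^p)$. The third row follows from the case $p=1$. The convex hazard $h(s)=h_0(1+s)^{-p}$ attains the bound in the second row, as one sees by letting $s\to\infty$ with $z$ fixed.

## 3 Combinatorial allocation bandits with churn

### 3.1 Problem setting

Let $h:[0,\infty)\to[0,1]$ be nonincreasing, with $h_0=h(0)>0$. Write $\mu_t(i,a)=\mu(\phi_t(i,a)^\top\theta^*)$ for the *match rate*.

> **Problem 1 (CAB with churn).** For $t=1,\dots,T$:
>
> 1. **Context.** A set $W_t$ of at most $K$ arms with open positions is revealed, with features $\phi_t(i,a)$ for $i\in[N]$ and $a\in W_t$. The *active set* $A_t$ consists of the arms in $W_t$ that the learner has not lost.
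> 2. **Action.** The learner chooses $\pi_t:[N]\to A_t$. Arm $a$ receives the *load* $s_{t,a}=\sum_{i\in\pi_t^{-1}(a)}\mu_t(i,a)$.
> 3. **Feedback.** The learner observes $y_t(i)$, with mean $\mu_t(i,\pi_t(i))$, for each $i$.
> 4. **Churn.** Each $a\in W_t$ draws a hidden $U_{t,a}\sim\mathrm{Unif}[0,1]$. An active arm leaves permanently if $U_{t,a}<h(s_{t,a})$. Departures are observed.

The fixed population of CAB is the case $W_t=[K]$. The learner skips rounds with $A_t=\emptyset$. It may also *retire* active arms at the end of a round, an option used only in Theorem 4(ii). Let $C_T$ be the number of arms lost in $T$ rounds, including retired ones.

With *divisible users*, the learner instead chooses a point of
$$X_t=\Big\{x\ge0:\ \sum_{a\in A_t}x(i,a)=1\text{ for all }i\Big\},$$
and the loads are $s_{t,a}(x)=\sum_i\mu_t(i,a)x(i,a)$.

A *$\nu$-comparator*, for $\nu\ge1$, runs its own copy of the platform on the same contexts and the same draws $U_{t,a}$. It has its own active set $A_t^*$ and chooses $x_t^*\ge0$ with $\sum_{a\in A_t^*}x_t^*(i,a)\le1/\nu$ for each $i$. We write $s^*_{t,a}$ for its loads and $C_T^*$ for its losses. It may use $\theta^*$, $h$ and the entire past of both platforms.

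Contexts are *oblivious* if the sets $W_t$ and the features are fixed in advance. The comparator may then know all of them, so the optimal policy of the dynamic program is a comparator. Sharing the draws is only a coupling in this case. Contexts are *adaptive* if they may depend on the past, as for the adaptive online adversary of Ben-David et al. (1994). Our upper bounds cover both cases.

Formally, let $\mathcal F_t$ contain everything up to and including both allocations of round $t$. Given $\mathcal F_t$, the $U_{t,a}$ are independent and uniform. The $y_t(i)$ are conditionally independent with $\sigma$-sub-Gaussian noise.

## 4 Algorithm and theoretical results

### 4.1 Hazard-weighted proportional fairness

First assume that the model is known, $h$ is continuous and users are divisible. Define

$$
r_h(s)=\int_1^s\frac{h(u)}{u}\,du,\qquad r_h(0)=-\infty .
\tag{2}
$$

Since $h(s)/s$ is nonnegative and nonincreasing, $r_h$ is nondecreasing and concave. This holds even for S-shaped hazards. The policy *HPF* chooses

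$$
x_t\in\arg\max_{x\in X_t}\sum_{a\in A_t}r_h\big(s_{t,a}(x)\big).
$$

A constant hazard gives $r_h(s)=h_0\log s$, which is proportional fairness. The hazard $h_0/(1+s)$ gives $h_0\log\frac{s}{1+s}$ up to a constant.

**Theorem 1.** Let $h$ be continuous and $\rho_\nu(h)<\infty$. For every $T$ and every $\nu$-comparator, HPF satisfies
$$\mathbb E[C_T]\le\rho_\nu(h)\,\mathbb E[C_T^*].$$

HPF depends on neither $T$ nor $\nu$. Summing over horizons shows that the same ratio holds for lost subscription fees, under any discounting.

Maximizing the retention probability has no such guarantee. For the *capped hazard* $h(s)=h_0(1-s/\beta)_+$, it amounts to the CAB benchmark with $r(s)=\min\{s,\beta\}$.

**Proposition 2.** For the capped hazard and every $\nu\ge1$, there is an oblivious instance on which maximizing $\sum_a\min\{s_{t,a},\beta\}$ in each round gives $\mathbb E[C_T]=h_0T$, while a $\nu$-comparator has $C_T^*\le\lceil2\nu\rceil$.

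On the instance for $\nu=2$, Theorem 1 shows that HPF loses at most eight arms in expectation, whatever the horizon. Both results are proved in Appendix C.

### 4.2 Lower bounds

Call a policy *symmetric* if it never retires arms and it splits the users evenly among the active arms whenever all match rates are equal. This includes maximizing any strictly concave satisfaction function, and any concave one with even tie-breaking.

**Theorem 3.** Let $h$ be continuous, $\nu\ge1$ and $0<c<\rho_\nu(h)$. In each of the following cases, there are an instance and a $\nu$-comparator with $\mathbb E[C_T]>c\,\mathbb E[C_T^*]$.

- **(a)** The policy is symmetric, and contexts are oblivious.
- **(b)** The policy is any randomized online policy, $h$ is convex, and contexts are adaptive.
- **(c)** The policy is any randomized online policy, $h$ vanishes at some finite load, and contexts are oblivious.

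This holds even if the policy knows $\theta^*$ and $h$ and may divide users.

Thus $\rho_\nu(h)$ is the exact competitive ratio of HPF, and $r_h$ is an optimal satisfaction function for each individual $h$. For $h(s)=h_0/(1+s)$, the optimal ratio over all online policies with adaptive contexts is $4/3$. For the capped hazard, no constant ratio is possible with equal traffic, and the optimal ratio with $\nu=1+\delta$ is $1+1/\delta$.

The instances, given in Appendix D, use changing sets $W_t$. Each can be repeated with new arms, so an additive $o(T)$ term does not evade the bounds.

### 4.3 Learning algorithm

Now let $\theta^*$ and $h$ be unknown and users indivisible. The hazard may be discontinuous. Fix $\epsilon\in(0,1/2]$.

**Match rates.** Put $\psi_t(i)=\phi_t(i,\pi_t(i))$ and $V_t=I+\sum_{\tau<t}\sum_i\psi_\tau(i)\psi_\tau(i)^\top$. Let $\bar\theta_t$ minimize
$$\sum_{\tau<t}\sum_i\big[m(\psi_\tau(i)^\top\theta)-y_\tau(i)\psi_\tau(i)^\top\theta\big]+\tfrac\kappa2\|\theta\|_2^2$$
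over $\|\theta\|_2\le D$. Set $\Gamma=d\log(1+NT/d)$ and $c_1=L_\mu\big(D+\kappa^{-1}\sigma\sqrt{\Gamma+2\log(KT)}\big)$. The optimistic rates and loads are

$$
\bar\mu_t(i,a)=\min\big\{w,\ \mu(\phi_t(i,a)^\top\bar\theta_t)+c_1\|\phi_t(i,a)\|_{V_t^{-1}}\big\},
\qquad
v_{t,a}(x)=\sum_i\bar\mu_t(i,a)x(i,a).
$$

**Hazards.** Define $g_j=0$ for $j\le0$ and $g_{j+1}=(1+\epsilon)g_j+w$ for $j\ge0$. Let $J$ be the first index with $g_J>Nw$, so $J=O(\epsilon^{-1}\log(2N))$. For $0\le j<J$, *bin* $j$ is $[g_j,g_{j+1})$.

The algorithm records some pairs $(t,a)$ in bins. For an interval $\mathcal I$ of rounds, let $n_j(\mathcal I)$ count the pairs recorded in bin $j$ during $\mathcal I$. Let $k_j(\mathcal I)$ count those in which the arm left by itself. With $\Lambda=\log(JKT^3)$, set

$$
q_{t,j}=\max_{\mathcal I\subseteq[t-1]:\ n_j(\mathcal I)>0}\ e^{-\epsilon}\,\frac{(k_j(\mathcal I)-\Lambda/\epsilon)_+}{n_j(\mathcal I)},
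\tag{3}
$$

where an empty maximum is $0$. Let $\hat h_t$ linearly interpolate the values $\hat h_t(g_j)=\max_{l\ge j-1}q_{t,l}$ for $0\le j\le J$, where $l$ ranges over bins. This function is continuous and nonincreasing, with values in $[0,1]$.

> **Algorithm 1 (CAB-HPF).** In each round $t$:
>
> 1. Compute $\bar\mu_t$ and $\hat h_t$.
> 2. Approximately maximize $\sum_a r_{\hat h_t}(v_{t,a}(x))$. Precisely, find $x_t\in X_t$ whose loads $v_{t,a}=v_{t,a}(x_t)$ are positive and satisfy
> $$\sum_{a\in A_t}\hat h_t(v_{t,a})\frac{v_{t,a}(x)}{v_{t,a}}\le\sum_{a\in A_t}\hat h_t(v_{t,a})+\frac1T\quad\text{for all }x\in X_t.\tag{4}$$
> 3. Round $x_t$ to an allocation $\pi_t$, changing each optimistic load by at most $w$. Play $\pi_t$.
> 4. For each $a\in A_t$, record $(t,a)$ in the bin containing $v_{t,a}$ if every user $i$ assigned to $a$ has $2c_1\|\psi_t(i)\|_{V_t^{-1}}\le\epsilon\kappa$.
> 5. *(Retirement variant only.)* Retire each remaining $a\in A_t$ with probability $\hat h_t(v_{t,a})$.

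Step 1 solves a convex program. Steps 2 and 3 take time polynomial in $N,K,T$ and $w/\kappa$ (Appendix E.1).

#### 4.3.1 Churn analysis

Two quantities describe the effect of discretization. The algorithm knows neither of them:
$$
\chi=\max_{0\le j<J}\frac{h(g_{j-2})}{h(g_{j+2})},
\qquad
\lambda=\frac{h(0)}{h(w/\epsilon)} .
$$
We read $0/0$ as $1$, and a bound with an infinite factor as vacuous.

**Theorem 4.** Under Assumption 1, for every nonincreasing $h$ and every $\nu$-comparator:

**(i)** CAB-HPF satisfies
$$\mathbb E[C_T]\le e^{2\epsilon}\chi\,\rho_\nu(h)\,\big(\mathbb E[C_T^*]+1\big)+\Delta .$$

**(ii)** With $\nu'=\nu(1+2\epsilon)^{-3}$, the retirement variant satisfies
$$\mathbb E[C_T]\le(1+e^{2\epsilon})(1+\lambda)\,\rho_{\nu'}(h)\,\big(\mathbb E[C_T^*]+1\big)+\Delta .$$

The term $\Delta$ is given explicitly in (9). Suppressing $\sigma$, $L_\mu$, $D$ and logarithms,
$$\Delta=\tilde O\big(\epsilon^{-3}+(d+\epsilon^{-2})Kh_0+h_0d^2\kappa^{-4}\epsilon^{-2}\big).$$

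To interpret (i), call $h$ *regular* if $(s_0+s)^ph(s)$ is nondecreasing for some $p,s_0>0$. One grid step multiplies $s_0+s$ by at most $1+\max\{\epsilon,w/s_0\}$. Hence
$$\chi\le\exp\big(4p\max\{\epsilon,w/s_0\}\big).$$
A concave lifetime $\ell$ with $0<\ell'(0)<\infty$ is regular with $p=1$ and $s_0=\ell(0)/\ell'(0)$. For $w\le s_0$, the ratio with equal traffic is then $4/3+O(\epsilon+w/s_0)$.

Part (ii) covers the remaining hazards. A threshold $h_0\mathbf 1[s<\beta]$ has $\lambda=1$ when $w<\epsilon\beta$. The capped hazard has $\lambda\le2$ when $w\le\epsilon\beta/2$.

The quantity $Kh_0$ is the largest possible expected churn in one round. For a fixed population, the bound is therefore informative when $K$ is large and arms live for many rounds.

## 5 Conclusions

Round-by-round satisfaction maximization controls irreversible churn when the marginal satisfaction is $h(s)/s$. Its cost relative to clairvoyant planning is exactly a Pigou bound, and both unknown parts of the model can be learned online.

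Several questions remain open. For strictly positive hazards and oblivious contexts, our lower bound covers only symmetric policies, so policies that use each arm's history might do better. We do not know whether the extra constant in Theorem 4(ii) is necessary. Finally, our ratios count lost arms, and the hazard depends only on the current round. Multiplicative guarantees for retained arms, or for arms with longer memories, would need other arguments.

## A Notations

| Symbol | Meaning |
|---|---|
| $W_t$ | arms with open positions in round $t$ |
| $A_t$, $A_t^*$ | active arms of the learner and the comparator |
| $s_{t,a}$, $s^*_{t,a}$ | true loads on the two platforms |
| $C_T$, $C_T^*$ | numbers of lost arms |
| $v_{t,a}$ | optimistic load before rounding |
| $b_{t,a}$ | budget of arm $a$ in the analysis |
| $\kappa$, $w$ | lower and upper bounds on a match rate |
| $\gamma$, $\rho_\nu$ | the quantities in (1) |

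## B Related work

**Bandits with nonlinear utility.** Shibukawa et al. (2026) and Liu et al. (2024) bound approximate regret against a per-round optimum. In their models, actions do not affect which arms exist later. We use the feedback model of the former and standard optimistic estimates.

**Provider departures.** Mladenov et al. (2020) optimize user welfare under provider viability thresholds, with complete information and stationary demand. Ben-Porat and Torkan (2023) add learning and obtain $\tilde O(T^{2/3})$ regret for user welfare. They assume known thresholds, i.i.d. users, and constant numbers of arms and user types. Kishimoto et al. (2026) target retention in a related ranking model with cumulative match counts. They optimize a lower bound on the immediate retention gain and evaluate long-run retention empirically. Adelman and Mersereau (2013) and Afèche et al. (2017) study related service problems through approximate dynamic programming and fluid models. These works have different objectives or dynamics, so their results are not special cases of ours.

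**Markets, routing and scheduling.** Weighted proportional fairness and its market interpretation come from Eisenberg and Gale (1959) and Kelly (1997). Im et al. (2018) use it for online scheduling. Comparison with a weaker optimum follows Kalyanasundaram and Pruhs (2000). The constant $4/3$ and the Pigou bound come from Roughgarden and Tardos (2002) and Roughgarden (2003). Combining a variational inequality with a bound such as Lemma 5 is the method of Correa et al. (2004). The new ingredients here are the hazard budgets and the accounting across two different populations.

**Online covering.** The instance for Theorem 3(c) is an online hypergraph vertex cover problem with random removals. Related lower bounds are due to Tang and Zhang (2026) and Doron-Arad and Naor (2026). We prove the version we need directly.

## C Details of Section 4.1

### C.1 Technical lemmas

Write $\gamma=\gamma(h)$. Sums over $t$ range over $[T]$.

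**Lemma 5.** If $v>0$, $s^*\ge0$ and $0\le b\le h(v)$, then
$$\max\{b,h(s^*)\}\le h(s^*)+\gamma\,b\,\frac{s^*}{v}.$$

*Proof.* The claim is immediate if $b\le h(s^*)$. Otherwise $h(v)\ge b>h(s^*)$, so $s^*>v$. Then (1) gives
$$1-\frac{h(s^*)}b\le1-\frac{h(s^*)}{h(v)}\le\gamma\frac{s^*}v .$$
Multiply by $b$. ∎

The next lemma controls the arms that only the learner still serves.

**Lemma 6.** Let $p_{t,a}$ be the probability, given $\mathcal F_t$, that the learner loses $a\in A_t$ in round $t$. Then
$$
\mathbb E\sum_t\sum_{a\in A_t\setminus A_t^*}p_{t,a}
\le\min\Big\{\mathbb E[C_T^*],\ \ \mathbb E\sum_t\sum_{a\in A_t\cap A_t^*}\big(h(s^*_{t,a})-h(s_{t,a})\big)_+\Big\}.
$$

*Proof.* Let $Z$ count the arms that the comparator loses in some round $t\le T$ and that the learner still has at the end of that round. The left side is the expected number of arms that the learner loses while they belong to $A_t\setminus A_t^*$. Each such arm is counted in $Z$ and is lost only once. So the left side is at most $\mathbb E[Z]$.

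Clearly $Z\le C_T^*$. Also, an arm is counted in $Z$ at round $t$ only if it lies in $A_t\cap A_t^*$ and $h(s_{t,a})\le U_{t,a}<h(s^*_{t,a})$. Conditioning on $\mathcal F_t$ gives the second bound. ∎

**Lemma 7.** Let $\rho_\nu(h)<\infty$ and $\xi\ge0$. Suppose that $\mathcal F_t$-measurable numbers $b_{t,a}\ge0$ and $v_{t,a}>0$, for $a\in A_t$, satisfy in every round

$$b_{t,a}\le\min\{h(s_{t,a}),\,h(v_{t,a})\},\tag{5}$$

$$\sum_{a\in A_t\cap A_t^*}b_{t,a}\frac{s^*_{t,a}}{v_{t,a}}\le\frac1\nu\Big(\sum_{a\in A_t}b_{t,a}+\xi\Big).\tag{6}$$

Then $B=\mathbb E\sum_t\sum_{a\in A_t}b_{t,a}$ satisfies $B\le\rho_\nu(h)\,(\mathbb E[C_T^*]+\xi T)$.

*Proof.* Split $A_t$ into $A_t\cap A_t^*$ and $A_t\setminus A_t^*$. Since $b_{t,a}\le h(s_{t,a})\le p_{t,a}$, the second bound of Lemma 6 gives
$$
B\le\mathbb E\sum_t\sum_{a\in A_t\cap A_t^*}\Big[b_{t,a}+\big(h(s^*_{t,a})-b_{t,a}\big)_+\Big]
=\mathbb E\sum_t\sum_{a\in A_t\cap A_t^*}\max\{b_{t,a},h(s^*_{t,a})\}.
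$$
Apply Lemma 5 and then (6). Since $\mathbb E[C_T^*]=\mathbb E\sum_t\sum_{a\in A_t^*}h(s^*_{t,a})$, we obtain
$$B\le\mathbb E[C_T^*]+\frac\gamma\nu(B+\xi T).$$
As $B\le KT$ and $\gamma/\nu<1$, rearranging proves the claim. ∎

### C.2 Proof of Theorem 1

The objective is upper semicontinuous on $X_t$ and finite at the uniform allocation. So a maximizer exists, and all its loads are positive. Since $r_h'(s)=h(s)/s$, first-order optimality gives

$$
\sum_{a\in A_t}h(s_{t,a})\frac{s_{t,a}(x)}{s_{t,a}}\le\sum_{a\in A_t}h(s_{t,a})\qquad\text{for all }x\in X_t.
\tag{7}
$$

Restrict $\nu x_t^*$ to $A_t\cap A_t^*$, and assign the unused fraction of each user arbitrarily within $A_t$. This produces $x\in X_t$ with

$$s_{t,a}(x)\ge\nu s^*_{t,a}\qquad\text{for all }a\in A_t\cap A_t^*.\tag{8}$$

Take $b_{t,a}=h(s_{t,a})$, $v_{t,a}=s_{t,a}$ and $\xi=0$. Then (5) holds, and (7) and (8) give (6). Finally $B=\mathbb E[C_T]$, so Lemma 7 proves the theorem. ∎

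**Remark.** Lemmas 5 and 6 hold arm by arm. The same proof therefore allows known hazards $h_{t,a}$ that vary with the round and the arm, and a cost $c_a>0$ for losing arm $a$. One maximizes $\sum_ac_ar_{h_{t,a}}(s_{t,a})$ and uses $\sup_{t,a}\gamma(h_{t,a})$ in place of $\gamma$.

### C.3 Proof of Proposition 2

Let $n=\lceil2\nu\rceil$, fix a positive integer $n_0$, and put $N=nn_0$ and $\mu_0=\beta/n_0$. There are $n$ persistent arms, each with rate $\mu_0$ for every user. Each round also contains one new arm, present in that round only, with rate $\mu_0/2$.

The objective is at most the total load, which is at most $n\beta$. It equals $n\beta$ exactly when the new arm gets nothing and every persistent arm gets load $\beta$. So the persistent arms never leave, and each new arm leaves with probability $h_0$.

The comparator gives all its traffic to the new arm, whose load is $n\beta/(2\nu)\ge\beta$. It loses at most the $n$ persistent arms. ∎

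## D Details of Section 4.2

All match rates in this appendix equal a constant $\mu_0>0$.

For (a) and (b), use (1) to choose $0<s<s^*$ with $h(s)>0$ such that
$$
R=\Big(1-z+z\frac{h(s^*)}{h(s)}\Big)^{-1}>c,
\qquad\text{where }z=\frac{s}{\nu s^*}.
$$
For a large integer $n$, put $N=\lceil ns/\mu_0\rceil$ and $k=\lfloor zn\rfloor$. The comparator can give load at least $s^*$ to any $k$ arms.

### D.1 Proof of Theorem 3(a)

Each round contains $k$ new *transient* arms, present in that round only. *Persistent* arms stay in $W_t$ forever. There are $\lfloor(1-z)n\rfloor$ of them in round 1, and $\lfloor(1-z)nh(s)\rfloor$ more join in every later round.

Fix $T$ and let $n\to\infty$. We claim that in each round the number of active persistent arms, divided by $n$, tends to $1-z$ in probability. This holds in round 1. If it holds in round $t$, the common load $N\mu_0/|A_t|$ tends to $s$. By continuity of $h$ and Chebyshev's inequality, the number of persistent departures divided by $n$ tends to $(1-z)h(s)$. The arrivals replace them, which completes the induction.

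Bounded convergence now gives $\mathbb E[C_T]/n\to Th(s)$.

The comparator serves only transient arms, so
$$\mathbb E[C_T^*]/n\le(1-z)\big(1+Th(s)\big)+zTh(s^*).$$
The quotient of $Th(s)$ by this bound tends to $R>c$ as $T\to\infty$. ∎

### D.2 Proof of Theorem 3(b)

There are $n$ slots, and $W_t$ is the set of their occupants. When the learner loses an occupant, a new arm takes its slot. The learner thus always has $n$ active arms, with average load $s_n=N\mu_0/n$. By convexity,
$$\mathbb E[C_T]\ge Tn\,h(s_n).$$

The comparator privately picks $k$ slots uniformly at random and serves only their occupants. At most $n+C_T$ arms ever appear, and the learner's run is independent of this choice. Charging the comparator for every arm in the other slots gives
$$\mathbb E[C_T^*]\le(1-k/n)\big(n+\mathbb E[C_T]\big)+kTh(s^*).$$
Therefore
$$
\frac{\mathbb E[C_T^*]}{\mathbb E[C_T]}\le\Big(1-\frac kn\Big)\Big(1+\frac1{Th(s_n)}\Big)+\frac kn\cdot\frac{h(s^*)}{h(s_n)} .
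$$
As $n,T\to\infty$, the right side tends to $1/R<1/c$. ∎

### D.3 Proof of Theorem 3(c)

Let $\beta$ be the smallest zero of $h$. Taking $s\uparrow s^*=\beta$ in (1) shows that $\gamma=1$.

For a large integer $n$, choose $N$ with $n\beta-\mu_0\le N\mu_0<n\beta$. Each round presents a *group* of $n$ arms. If all of them are active, one has load at most $N\mu_0/n<\beta$. The learner then loses an arm with probability at least $\eta=h(N\mu_0/n)>0$.

**Construction.** Let $L=\lceil n^{n+1}/\eta\rceil$, and take a population of $P=n^{L+2}$ arms. There are $L$ stages. At the start of stage $l$, the population is partitioned into *blocks* of size $n^l$. Each block has a hidden coloring by $\mathbb Z_n$ with equal color classes. Every group presented so far lies in one block and has one arm of each color. The initial blocks and colorings are arbitrary.

Stage $l$ uses fresh randomness as follows.

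1. Partition the blocks uniformly into ordered $n$-tuples.
2. Shift the colors of each block by an independent uniform element of $\mathbb Z_n$.
3. For each tuple and each $u\in\mathbb Z_n$, take the class of color $u+j$ in the $j$-th block, for $j\in[n]$. Order these $n$ classes independently at random. The arms in equal positions form a group.
4. Present these $P/n$ disjoint groups one by one, and merge each tuple into a block.

The stated properties are preserved. The construction does not depend on the learner.

**The comparator.** It knows the final coloring, in which every group has one arm of each color. It gives load $\beta$ to the arms of $k=\lfloor N\mu_0/(\nu\beta)\rfloor$ fixed colors. Thus $C_T^*\le(1-k/n)P$, where $k<n$ and $k/n\to1/\nu$ as $n\to\infty$.

**The learner.** Condition on everything before stage $l$, and let $\alpha$ be the surviving fraction of the population. There are $Q\ge n^2$ blocks. A uniformly chosen group of this stage is distributed as follows: draw $n$ blocks without replacement, then one uniform arm from each.

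Given the earlier draws, each drawn arm is a survivor with probability at least $(\alpha Q-n)_+/Q\ge(\alpha-1/n)_+$. Hence the expected number of groups consisting entirely of survivors is at least $(P/n)(\alpha-1/n)_+^n$. The groups are disjoint, so each such group is still intact when presented.

Let $\alpha_l$ be the expected surviving fraction before stage $l$. Jensen's inequality gives
$$\alpha_{l+1}\le\alpha_l-\frac\eta n\Big(\alpha_l-\frac1n\Big)_+^n .$$
If $\alpha_{L+1}>2/n$, all $L$ decrements exceed $\eta/n^{n+1}$. Their sum then exceeds one, which is impossible. So $\mathbb E[C_T]\ge(1-2/n)P$, and some fixed outcome of the construction also satisfies this bound.

The ratio is at least $(1-2/n)/(1-k/n)$, which tends to $\rho_\nu(h)$. ∎

## E Details of Section 4.3

Put $M=2+\epsilon^{-1}\log(KT)$. We prove Theorem 4 with

$$
\Delta=6+2JM\Big(\frac\Lambda\epsilon+Kh_0\Big)+2h_0\Gamma\Big(K+\frac{4c_1^2}{\epsilon^2\kappa^2}\Big).
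\tag{9}
$$

### E.1 Implementation

**Step 2.** Let $\omega=1/(4KT)$, let $x^0$ be the uniform allocation, and put $X'=(1-\omega)X_t+\omega x^0$. On $X'$, all optimistic loads are at least $\omega\kappa/K$. The function $\hat h_t$ is bounded by one and is $(1/w)$-Lipschitz. So the concave objective has a Lipschitz gradient on $X'$, with a constant $L$ polynomial in $N,K,T$ and $w/\kappa$.

For such an objective $F$, one of the first $n$ Frank–Wolfe iterates $x$ satisfies
$$\max_{x'\in X'}\langle\nabla F(x),x'-x\rangle=O\big(L\operatorname{diam}(X')^2/n\big)$$
(Jaggi, 2013, Theorem 2). The linear maximization separates over users. Stop when this gap is at most $1/(4T)$.

Put $S=\sum_a\hat h_t(v_{t,a})\le K$. Testing the gap at $(1-\omega)x+\omega x^0$ shows that the left side of (4) is at most
$$\frac{S+1/(4T)}{1-\omega}\le S+\frac1T .$$

**Step 3.** We use the rounding of Shmoys and Tardos (1993). For each arm $a$, sort the users by decreasing $\bar\mu_t(i,a)$. Pour the masses $x_t(i,a)$, in this order, into buckets of capacity one. This gives a fractional matching between users and buckets that saturates every user and every full bucket. By integrality of the bipartite matching polytope, an integral matching on the same support does so too. It defines $\pi_t$.

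The rate of the user matched to a bucket is at least the fractional load of the next bucket, and at most that of the previous one. The first bucket has fractional load at most $w$, and its user has rate at most $w$. Summing over buckets gives

$$
\Big|\sum_{i\in\pi_t^{-1}(a)}\bar\mu_t(i,a)-v_{t,a}\Big|\le w .
\tag{10}
$$

### E.2 Confidence bounds

**Lemma 8.** With probability at least $1-1/(KT)$, for all $t,i,a$,

$$
\mu_t(i,a)\le\bar\mu_t(i,a)\le\mu_t(i,a)+2c_1\|\phi_t(i,a)\|_{V_t^{-1}} .
\tag{11}
$$

*Proof.* Let $S_t=\sum_{\tau<t}\sum_i\big(y_\tau(i)-\mu(\psi_\tau(i)^\top\theta^*)\big)\psi_\tau(i)$. Theorem 1 of Abbasi-Yadkori et al. (2011) gives, with the stated probability and for all $t$,
$$\|S_t\|^2_{V_t^{-1}}\le\sigma^2\big(\log\det V_t+2\log(KT)\big).$$
Moreover $\log\det V_t\le\Gamma$ for $t\le T+1$.

The regularized loss has Hessian at least $\kappa V_t$ on the parameter ball. Its gradient at $\theta^*$ is $\kappa\theta^*-S_t$. First-order optimality of $\bar\theta_t$ therefore gives
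$$\kappa\|\bar\theta_t-\theta^*\|_{V_t}^2\le\langle S_t-\kappa\theta^*,\bar\theta_t-\theta^*\rangle .$$
Hence $\|\bar\theta_t-\theta^*\|_{V_t}\le c_1/L_\mu$. Now use Cauchy–Schwarz and $\dot\mu\le L_\mu$. ∎

Let $H_j(\mathcal I)$ be the sum of $h(s_{t,a})$ over the pairs recorded in bin $j$ during $\mathcal I$.

**Lemma 9.** With probability at least $1-1/(KT)$, for all bins $j$ and intervals $\mathcal I\subseteq[T]$,

$$k_j(\mathcal I)\le e^\epsilon H_j(\mathcal I)+\Lambda/\epsilon .\tag{12}$$

*Proof.* Whether and where $(t,a)$ is recorded is $\mathcal F_t$-measurable. Given $\mathcal F_t$, the departures are independent Bernoulli variables. Conditioning round by round gives
$$\mathbb E\exp\big(\epsilon k_j(\mathcal I)-(e^\epsilon-1)H_j(\mathcal I)\big)\le1 .$$
Apply Markov's inequality, the bound $e^\epsilon-1\le\epsilon e^\epsilon$, and a union bound over at most $JT^2$ choices. ∎

Let $G$ be the event that (11) and (12) always hold, so $\mathbb P(G^c)\le2/(KT)$. Let $G_t\supseteq G$ be the event that (11) holds through round $t$ and (12) holds for all intervals in $[t-1]$. Then $G_t\in\mathcal F_t$.

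**Lemma 10.** On $G_t$, if $v_{t,a}$ lies in bin $j$, then
$$q_{t,j}\le\hat h_t(v_{t,a})\le h(g_{j-2})\qquad\text{and}\qquad\max\{s_{t,a},v_{t,a}\}\le g_{j+2}.$$

*Proof.* Consider an earlier pair recorded in bin $l$. By (11) and Step 4, each of its users has optimistic rate at most $1+\epsilon$ times the true rate. By (10), its true load is at least $(g_l-w)_+/(1+\epsilon)=g_{l-1}$. Thus (3) and (12) give $q_{t,l}\le h(g_{l-1})$. It follows that
$$q_{t,j}\le\hat h_t(g_{j+1})\le\hat h_t(v_{t,a})\le\hat h_t(g_j)\le h(g_{j-2}).$$
Finally, (10) and (11) give $s_{t,a}\le v_{t,a}+w\le g_{j+1}+w\le g_{j+2}$. ∎

### E.3 Estimated hazards account for the departures

Define
$$\hat B=\mathbb E\sum_t\mathbf 1[G_t]\sum_{a\in A_t}\hat h_t(v_{t,a}).$$

**Lemma 11.** In both variants, the expected number of arms that leave by themselves is at most $e^{2\epsilon}\hat B+\Delta-2$.

*Proof.* We count unrecorded and recorded pairs separately.

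*Unrecorded pairs.* Let $u_t=\sum_i\|\psi_t(i)\|^2_{V_t^{-1}}$. Since $\det V_{t+1}\ge(1+u_t)\det V_t$,
$$\sum_t\min\{1,u_t\}\le2\sum_t\log(1+u_t)\le2\Gamma .$$
Put $\zeta=(\epsilon\kappa/(2c_1))^2$. Each unrecorded pair has its own user contributing more than $\zeta$ to $u_t$. So round $t$ has at most
$$\min\{K,u_t/\zeta\}\le(K+1/\zeta)\min\{1,u_t\}$$
such pairs. Each has hazard at most $h_0$. Their expected departures are therefore bounded by the last term of (9).

*Recorded pairs.* Work on $G$ and fix a bin $j$. The sequence $q_{t,j}$ is nondecreasing in $t$ and lies in $[0,1]$. Split $[T]$ according to whether $q_{t,j}<1/(KT)$, and otherwise according to the value of $\lfloor\epsilon^{-1}\log(KTq_{t,j})\rfloor$. This gives at most $M$ intervals. On each such interval $[t_1,t_2]$,
$$q_{t_2,j}\le e^\epsilon q_{t,j}+\frac1{KT}\qquad\text{for all }t\in[t_1,t_2].$$

For $\mathcal I=[t_1,t_2-1]$, definition (3) gives
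$$k_j(\mathcal I)\le e^\epsilon n_j(\mathcal I)\,q_{t_2,j}+\Lambda/\epsilon .$$
By (12), round $t_2$ adds at most $2Kh_0+\Lambda/\epsilon$ departures in this bin.

Sum over intervals and bins. There are at most $KT$ pairs, and $q_{t,j}\le\hat h_t(v_{t,a})$ for each pair recorded in bin $j$. So the recorded departures number at most
$$e^{2\epsilon}\sum_t\sum_{a\in A_t}\hat h_t(v_{t,a})+2+2JM\Big(\frac\Lambda\epsilon+Kh_0\Big).$$
On $G$, every $G_t$ holds. The event $G^c$ contributes at most $KT\,\mathbb P(G^c)\le2$ to the expectation. Adding the terms proves the lemma. ∎

### E.4 Proof of Theorem 4

Put $\hat b_{t,a}=\mathbf 1[G_t]\,\hat h_t(v_{t,a})$, and let $x$ be the allocation in (8). On $G_t$, (11) gives $v_{t,a}(x)\ge\nu s^*_{t,a}$ for $a\in A_t\cap A_t^*$. Hence (4) implies

$$
\sum_{a\in A_t\cap A_t^*}\hat b_{t,a}\frac{s^*_{t,a}}{v_{t,a}}\le\frac1\nu\Big(\sum_{a\in A_t}\hat b_{t,a}+\frac1T\Big).
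\tag{13}
$$

Outside $G_t$, this inequality is trivial.

**Part (i).** Let $b_{t,a}=\hat b_{t,a}/\chi$. On $G_t$, if $v_{t,a}$ lies in bin $j$, Lemma 10 gives
$$b_{t,a}\le h(g_{j+2})\le\min\{h(s_{t,a}),h(v_{t,a})\}.$$
Outside $G_t$ we have $b_{t,a}=0$, so (5) always holds. Since $\chi\ge1$, (13) gives (6) with $\xi=1/T$. Lemma 7 yields
$$\hat B\le\chi\,\rho_\nu(h)\big(\mathbb E[C_T^*]+1\big),$$
and Lemma 11 completes the proof.

**Part (ii).** Retirement ensures $p_{t,a}\ge\hat b_{t,a}$. By the first bound of Lemma 6, the arms in $A_t\setminus A_t^*$ contribute at most $\mathbb E[C_T^*]$ to $\hat B$.

Now work on $G_t$, and take $a\in A_t\cap A_t^*$ with $v_{t,a}$ in bin $j$. Let $v'=\max\{g_{j-2},w/\epsilon\}$. Lemma 10 gives
$$\hat b_{t,a}\le h(g_{j-2})\le\lambda h(v').$$
If $g_l\le y$ and $y\ge w/\epsilon$, then $g_{l+1}\le(1+2\epsilon)y$. Applying this three times gives $v_{t,a}\le g_{j+1}\le(1+2\epsilon)^3v'$. Lemma 5, applied to $\hat b_{t,a}/\lambda$ and $v'$, then shows that
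$$\hat b_{t,a}\le\lambda h(s^*_{t,a})+\gamma(1+2\epsilon)^3\,\hat b_{t,a}\frac{s^*_{t,a}}{v_{t,a}} .$$

This also holds outside $G_t$. Summing and using (13), we obtain
$$\hat B\le(1+\lambda)\mathbb E[C_T^*]+\frac\gamma{\nu'}(\hat B+1).$$
Therefore $\hat B\le(1+\lambda)\rho_{\nu'}(h)\big(\mathbb E[C_T^*]+1\big)$.

The expected number of retirements is at most $\hat B+KT\,\mathbb P(G^c)\le\hat B+2$. Together with Lemma 11, this gives $\mathbb E[C_T]\le(1+e^{2\epsilon})\hat B+\Delta$, which proves (ii). ∎
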